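# Sufficient History Lengths Are Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Q-learning on history spaces depends on the sufficient history length $l_{su}$, the smallest length at which every state of a POMDP has an identifying history list. We ask how large $l_{su}$ can be for $n$ pairwise distinguishable, mutually reachable states. The known bound is quadratic, as is the worst-case time an agent needs to identify its state. We prove that $l_{su}<14n/5$ for deterministic systems, and we construct systems with $l_{su}\ge 5n/2-25$. If at most $\nu$ states have random observations, the worst case is $\Theta((\nu+1)n)$. It follows that a deterministic system is determined by its possible history lists of linear length. Moreover, for $k\ge 12n$, keeping the state identifiable from the last $k$ steps costs $\Theta(n/k)$ in average reward in the worst case.

## 1 Introduction

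Timmer and Riedmiller [1] solve deterministic POMDPs by learning a Q-function on history lists that identify the current state. Their history spaces and their criterion for detecting such lists both refer to the sufficient history length $l_{su}$. An overestimate of $l_{su}$ is enough for correctness, but the history space can grow exponentially with the estimate. They report $l_{su}=5$ for one maze and give no general bound.

Two questions about identification have to be kept apart:

1. How many steps must an agent act before it is certain to know its state?
2. How many steps must it remember in order to have a proof of its state?

The first is the classical homing problem. For $n$ distinguishable states, the worst case is $n(n-1)/2$ steps [2, 3]. The second concerns $l_{su}$. The best bound we know of in the literature is again quadratic, and follows from homing or from the synchronization of partial automata [4]. Halving the set of candidate states repeatedly would give $O(n\log n)$.

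We show that the true order is linear. The reason is that a set of candidates can take long to split only if one of the resulting parts is small. Splits are therefore cheap until very few candidates remain, and their costs form a geometric series.

We first prove the upper bounds, including a version for stochastic systems. We then give lower bounds that match them up to a constant factor, and finally determine how much reward is lost by keeping the state identified.

## 2 Basic Facts About History Lists and Splitting Trees

Let $S$, $U$ and $O$ be finite sets of states, actions and observations, with $n:=|S|\ge2$. A *letter* is a pair $(u,o)\in U\times O$, and a *history list* is a finite sequence of letters. In a deterministic POMDP, executing $u$ in $s$ yields the observation $\Omega(s,u)$ and the successor $f(s,u)$. We work in a larger class, known as unifilar or posterior-deterministic systems [5].

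**Definition 1.** *Systems and Noisy States*
A system is a partial map $(s,c)\mapsto s\cdot c$ from states and letters to states, such that for all $s$ and $u$ there is an $o$ for which $s\cdot(u,o)$ is defined. A state is *noisy* if for some action there are several such $o$. The number of noisy states is denoted by $\nu$.

The deterministic POMDPs are the systems with $\nu=0$. Here $s\cdot(u,o)=f(s,u)$ if $o=\Omega(s,u)$, and it is undefined otherwise. For $\nu>0$, it only matters which observations have positive probability.

We extend the map to history lists and call $h$ *possible from* $s$ if $s\cdot h$ is defined. For $B\subseteq S$, let $B\cdot h$ be the set of all defined $s\cdot h$ with $s\in B$.

**Definition 2.** *Identifying Lists and Sufficient History Length* [1]
A history list $h$ *identifies* $s$ if $S\cdot h=\{s\}$. We put
$$l_{su}:=\max_{s\in S}\ \min\{|h| : S\cdot h=\{s\}\}.$$

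For nonempty $B\subseteq S$ we also write $\lambda(B):=\min\{|h| : |B\cdot h|=1\}$.

**Definition 3.** *Reduced and Connected Systems*
Two states are *equivalent* if the same history lists are possible from them. A system is *reduced* if no two distinct states are equivalent. It is *connected* if every state can be reached from every other state.

In a connected system, an identifying list can be extended by a shortest path to any state. Hence
$$\lambda(S)\le l_{su}\le\lambda(S)+n-1. \tag{1}$$

The following tree is a binary variant of the splitting trees used in automata testing [6, 7].

**Lemma 1.** *Splitting Tree*
Every reduced system has a binary tree of nonempty subsets of $S$, with root $S$ and singleton leaves, in which each inner node $v$ is the disjoint union of its children $v^0,v^1$. The inner nodes can be ordered and labeled with letters $c_v$ so that each is of one of two kinds:

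- *Test node:* $v^1$ is the set of states in $v$ from which $c_v$ is possible.
- *Link node:* $c_v$ is possible from all states in $v$, and some earlier inner node $w$ satisfies $v^0\cdot c_v\subseteq w^0$ and $v^1\cdot c_v\subseteq w^1$.

*Proof.* Start with the single leaf $S$ and apply the following two rules as long as possible. If a letter is possible from some but not all states of a leaf, split that leaf as a test node. If a letter $c$ is possible from all states of a leaf $v$, but $v\cdot c$ is not contained in one leaf, let $w$ be the lowest node containing $v\cdot c$. Then $v\cdot c$ meets both children of $w$, and their preimages split $v$ as a link node. Order the inner nodes by the time of splitting.

At the end, every letter is either impossible on an entire leaf or maps the entire leaf into one leaf. By induction on the length of history lists, states in the same leaf are equivalent. So the leaves are singletons. ∎

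We fix such a tree. It has $n-1$ inner nodes. Let $N(a,b)$ count those inner nodes for which one child has at least $a$ elements and the other has at least $b$.

**Lemma 2.** *Balanced Nodes Are Rare*

(a) $N(e,e)\le n/e-1$ for $1\le e\le n$.

(b) $2N(2,3)+N(3,3)\le n-3$ for $n\ge3$.

*Proof.* We prove both statements by induction for binary trees with $m$ leaves in place of $n$. Statement (a) is trivial for a single leaf. Otherwise, let the two subtrees of the root have $a\le b$ leaves.

(a) If $b<e$, the count is $0$. If $a<e\le b$, it is at most $b/e-1$. If $a\ge e$, it is at most $(a/e-1)+(b/e-1)+1=m/e-1$.

(b) If $b\le2$, the left side is $0$. If $a\le2<b$, the small subtree contributes nothing and the root contributes at most $a$, so the total is at most $(b-3)+a$. If $a\ge3$, the total is at most $(a-3)+(b-3)+3=m-3$. ∎

## 3 Constructing Short Identifying History Lists

Throughout this section the system is reduced. For $|B|\ge2$, the *node of* $B$ is the lowest node $v$ containing $B$. The *sides* of $B$ are the nonempty sets $B^0:=B\cap v^0$ and $B^1:=B\cap v^1$. The procedure in Figure 1 builds a history list that reduces $B$ to one state.

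> **Descent**
>
> While $|B|\ge2$:
>
> 1. Let $v$ be the node of $B$, with label $c_v=(u,o)$.
> 2. If $v$ is a link node, let $c:=c_v$.
> 3. If $v$ is a test node and $|B^1|\le|B^0|+\nu$, let $c:=c_v$.
> 4. If $v$ is a test node and $|B^1|>|B^0|+\nu$, let $c:=(u,o')$ be a letter possible from some state of $B^0$.
> 5. Output $c$ and replace $B$ by $B\cdot c$.

**Fig. 1.** Descent through the splitting tree

A *phase* consists of consecutive steps at link nodes, possibly none, followed by one step at a test node.

**Lemma 3.** *Phases*

(a) The nodes visited within a phase are distinct, and the sizes of the sides do not increase. In particular, a phase has at most $n-1$ steps.

(b) Let a phase lead from $B$ to $B'$, and let $C$ be any set from which it takes a step. Then
$$1\le|B'|\le\min\{|C^1|,\ |C^0|+\nu\}.$$
In particular, $|B'|<|B|$.

(c) If $e:=|B'|-\nu\ge1$, then $|B|-\nu\ge2e$ and the phase has at most $N(e,e)$ steps.

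*Proof.* (a) A step at a link node $v$ maps the two sides into the two children of an earlier node $w$. So $w$ is the next node, and the new sides are the images of the old ones.

(b) By (a), it suffices to consider the set $C$ at the test node. The chosen letter is possible from some state of $C$, so $B'$ is nonempty. In line 3, only $C^1$ survives, and $|C^1|$ is the stated minimum. In line 4 we have $o'\ne o$, so every surviving state of $C^1$ is noisy. At most $|C^0|+\nu$ states survive, and now this is the minimum.

(c) By (b), every such $C$ has $|C^1|\ge e+\nu$ and $|C^0|\ge e$. Taking $C=B$ gives the first claim. Every node visited is counted by $N(e,e)$, which together with (a) gives the second. ∎

**Theorem 1.** *Upper Bound with Noisy States*
In a reduced system, $\lambda(B)<(\nu+2)n$ for every nonempty $B\subseteq S$. If the system is also connected, then $l_{su}<(\nu+3)n$.

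*Proof.* The phases that end with more than $\nu$ states form an initial segment of the descent. Read backwards, their values of $e$ are at least $1,2,4,\dots$ by Lemma 3(c). By Lemmas 2(a) and 3(c), their total length is less than $n+n/2+n/4+\dots=2n$.

The remaining phases end with sets of distinct sizes in $\{1,\dots,\nu\}$. There are at most $\nu$ of them, each shorter than $n$. The bound on $l_{su}$ follows from (1). ∎

For deterministic systems, the constant $2$ can be improved. Four candidates can be resolved within the same $n-1$ steps that Lemma 3 allows for two. Call a nonempty set *easy* if it has at most four elements or has a side of size one.

**Lemma 4.** *Easy Sets*
In a reduced deterministic system, every easy set $B$ satisfies $\lambda(B)\le n-1$.

*Proof.* The case $|B|=1$ is trivial. If a side has size one, a single phase suffices by Lemma 3(b). It remains to treat two sides of size two. If the first phase ends with one state, we are done.

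Otherwise it ends with two states. Since $\nu=0$, the survivors of a test all come from one side. The history list of the first phase is therefore possible from exactly two states of $B$, and it maps them to different states. The second phase eliminates exactly one of these. So some history list $h^*$ is possible from exactly one state of $B$.

We now use the standard chain of subspaces [8], over the field $\mathbb F_2$. Let $x_h\in\mathbb F_2^S$ be the sum of the unit vectors of $s\cdot h$, taken over all $s\in B$ from which $h$ is possible. For each letter $c$ there is a linear map sending every $x_h$ to $x_{hc}$. Let $V_j$ be the span of the $x_h$ with $|h|\le j$. Then $\dim V_0=1$, and the chain is constant from the first $j$ with $V_{j+1}=V_j$. Hence $V_{n-1}$ contains every $x_h$.

The coordinate sum of $x_{h^*}$ is $1$. The same must then hold for some $x_h$ with $|h|\le n-1$. This $h$ is possible from exactly one or exactly three states of $B$. In the first case $|B\cdot h|=1$. In the second case, the fourth state answers the actions of $h$ with a different history list $h'$. By determinism, $h'$ is impossible from the other three, so $|B\cdot h'|=1$. ∎

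**Theorem 2.** *Linear Sufficient History Length*
In a reduced deterministic POMDP, $\lambda(B)<9n/5$ for every nonempty $B\subseteq S$. If the POMDP is also connected, then $l_{su}<14n/5$.

*Proof.* By Lemma 4 we may assume that $B$ is not easy, so $n\ge5$. Run the descent and stop at the first easy set, even if this happens within a phase.

Every step taken starts from a set with at least five elements and with both sides of size at least two. The last phase, complete or not, therefore has at most $N(2,3)$ steps. Read backwards, the earlier phases end with at least $5,10,20,\dots$ states, by Lemma 3(c). The number of steps is thus at most
$$N(2,3)+N(5,5)+\sum_{j\ge1}N(5\cdot2^j,\,5\cdot2^j).$$
The last sum is at most $n/5$ by Lemma 2(a). Since $N(5,5)\le N(3,3)$, Lemma 2 also gives
$$N(2,3)+N(5,5)\le\frac{n-3}{2}+\frac{N(5,5)}{2}\le\frac{3n}{5}-2.$$
An easy set is reached within $4n/5-2$ steps, and Lemma 4 adds at most $n-1$. The bound on $l_{su}$ follows from (1). ∎

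The bound on $\lambda$ does not require connectivity, so it can be applied to two systems at once.

**Corollary 1.** *Short History Lists Determine the System*
Let $M$ and $M'$ be reduced, connected, deterministic POMDPs with the same actions and observations, having $n$ and $n'$ states. Suppose that every history list of length less than $9(n+n')/5$ is possible from some state of $M$ if and only if it is possible from some state of $M'$. Then their transition functions and observation models agree up to renaming of states.

*Proof.* Suppose that no state of $M$ is equivalent to a state of $M'$. Then the disjoint union is reduced, and by Theorem 2 it has an identifying list of length less than $9(n+n')/5$. This list is possible in exactly one of the two systems, a contradiction.

So there are equivalent states $s$ of $M$ and $s'$ of $M'$. The map $s\cdot h\mapsto s'\cdot h$ sends states to equivalent states and commutes with all letters. It is well defined and injective because both systems are reduced. It is total and surjective because both are connected. ∎

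## 4 Lower Bounds

Separating two states takes at most $n-1$ steps, and so does walking to a given state. One might therefore expect $l_{su}\le2n-2$. The next construction shows that this is false. It has a corridor of length about $n/2$ that must be traversed five times.

**Theorem 3.** *Lower Bound for Deterministic Systems*
For every even $n\ge12$ there is a reduced, connected, deterministic POMDP with $n$ states, five actions and two observations such that
$$\lambda(S)\ge 3n/2-15\qquad\text{and}\qquad l_{su}\ge5n/2-25.$$

*Proof.* Let $q:=n/2-5$. There are *near* cells $A_i$ and *far* cells $Z_i$ for $i\in\mathbb Z_3$, and a corridor $A_0=L_0,L_1,\dots,L_q=Z_0$. The cells $A_i$ and $Z_i$ have *color* $i$, and the corridor has color $0$. A state is a cell together with a sign $\sigma\in\{+1,-1\}$. This gives $2(q+5)=n$ states.

The action *step* maps $L_j$ to $L_{j+1}$ for $j<q$. Each of the other four actions first moves $L_1,\dots,L_{q-1}$ back to $A_0$ and then acts as follows:

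- *turn* maps $A_i$ to $A_{i+1}$ and $Z_i$ to $Z_{i+1}$.
- *look* maps $Z_i$ to $A_i$.
- *flip* maps $Z_i$ to $A_i$, and reverses the sign of a state coming from $Z_0$.
- *spread* maps $(Z_0,\sigma)$ to $(A_\sigma,+1)$, and $Z_i$ to $A_i$ for $i\ne0$.

Cells and signs are otherwise unchanged. The observation is $1$ when *look* is executed in a far cell, and $0$ in all other cases.

*The system is connected.* From any state, *look* and *turn* lead to $A_0$. There, $q$ steps and a *flip* reverse the sign. From $A_0$, the actions *step* and *turn* reach every cell.

*The system is reduced.* A far state is separated from a non-far state by *look*. Two states of different colors can be moved to different near cells, one of them $A_0$, after which $q$ steps make exactly one of them far. For different corridor cells, steps alone achieve this. Two states in the same cell can be moved to $Z_0$, where *spread* gives them different colors.

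*Epochs.* Let $h$ be identifying. Cut $h$ after every *look*, *flip* and *spread*. This divides $h$ into *epochs* and a *tail* containing only *step* and *turn*. These two actions always yield the observation $0$, preserve signs and color differences, and permute the six far states. In particular, there is at least one epoch.

After each epoch, the set $X$ of candidate states is a nonempty set of near states. Its elements of color $i$ form *column* $i$, which is *full* if it contains both signs. Call an epoch *long* if, before its last action, it carries some near cell to a far cell. A long epoch contains at least $q$ steps.

Consider an epoch other than the first. If it is not long, it only rotates the colors of $X$. If it is long, it rotates the colors and performs at most one of the following operations, according to its last action:

(i) Delete some columns.

(ii) Reverse the signs in one column.

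(iii) For one color $i$, replace each $(A_i,\sigma)\in X$ by $(A_{i+\sigma},+1)$.

The first epoch starts from $S$. Before its last action, the candidates include all far states and are closed under sign reversal. The resulting set is a union of full columns. This is clear for *look* and *flip*. For *spread*, the cells $Z_1,Z_2$ fill columns $1,2$, and column $0$ comes only from non-far states. If the first epoch is not long, all six near states result: they come from the far states if the last observation is $1$, and from the initially near states otherwise.

We may therefore regard the first epoch as starting from three full columns and obeying the same rules as the others.

*Counting long epochs.* The rules imply the following three statements.

1. After at most one long epoch, $X$ is a union of full columns. Indeed, on three full columns, (ii) does nothing and (iii) deletes a column.
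2. After at most two long epochs, either $X$ is a union of full columns, or it has exactly two nonempty columns, each containing a positive state. The second case can arise only by applying (iii) to a full column. In both cases $|X|\ge2$.
3. After at most three long epochs, $X$ contains a positive state. Starting from a union of full columns, this follows as in statement 2. Starting from the second case, (i) keeps at least one of the two columns, while (ii) and (iii) remove states from only one column.

The tail is injective on near states. By statement 2, $h$ has at least three long epochs, so $|h|\ge3q$.

If $h$ identifies $(Z_0,-1)$, the last set $X$ contains no positive state. By statement 3, there are at least four long epochs. The tail must also traverse the corridor, so $|h|\ge5q$. ∎

Next we show that each noisy state can add almost $n$ to the length, even if all transitions are deterministic.

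**Theorem 4.** *Lower Bound with Noisy States*
For $\nu\ge2$ and $n>2\nu$ there is a reduced, connected system with $n$ states, $\nu$ noisy states, three actions, two observations and deterministic transitions such that
$$l_{su}\ge\lambda(S)\ge(\nu-1)(n-2\nu).$$

*Proof.* Let $q:=n-2\nu$. There are states $A_i$ and $P_i$ of color $i$ for $i\in\mathbb Z_\nu$, and a corridor $A_0=L_0,L_1,\dots,L_q$ of color $0$. The actions are:

- *turn* maps every state of color $i$ to $A_{i+1}$.
- *step* maps $P_i$ to $A_i$ and $L_j$ to $L_{j+1}$ for $j<q$, and fixes the other states.
- *probe* fixes $L_q$ and maps every other state of color $i$ to $P_i$.

The observation $0$ is always possible. The observation $1$ is possible exactly for *probe* in the states $P_i$, which are thus the noisy states.

The system is clearly connected. The letter $(probe,1)$ separates the $P_i$ from all other states, and the list $(probe,0)(probe,1)$ separates $L_q$ from all other states. Given two corridor states, or two states of different colors, we can use *turn* and *step* to move exactly one of them to $L_q$. So the system is reduced.

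Let $h$ be identifying, and follow the $\nu$ runs starting in the states $P_i$. They always have pairwise different colors, so $h$ eliminates at least $\nu-1$ of them. A run is eliminated only when it meets $(probe,1)$ outside the states $P_i$. This cannot happen at the first letter. Since $S\cdot h\ne\emptyset$, the preceding action must be *probe*, as no other action leads to a state $P_i$. The eliminated run is therefore in $L_q$.

Each of these $\nu-1$ runs has made $q$ steps while having color $0$. Only one run has color $0$ at a time, so $|h|\ge(\nu-1)q$. ∎

Consider reduced, connected systems with at most $n$ states, at most $\nu\le n$ of which are noisy. Theorems 1, 3 and 4 show that their largest sufficient history length is $\Theta((\nu+1)n)$. For $\nu>n/4$, apply Theorem 4 with $\lfloor n/4\rfloor$ noisy states. If $\nu\to\infty$ and $\nu=o(n)$, the leading constants also agree, and the worst case is $(1+o(1))\,\nu n$.

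## 5 The Cost of Staying Identified

We return to deterministic POMDPs, now with rewards in $[0,1]$. Let $g^*$ be the largest mean reward of a cycle in the transition graph. In a connected system, this is the optimal long-run average reward under full observation.

The *$k$-window* consists of the last $k$ letters, or of the entire history if that is shorter. A trajectory is *$k$-safe* if its $k$-window is identifying from some time on. This is the condition relevant to safe Q-learning. A $k$-complete history space [1] contains the shortest identifying suffix of every identifying $k$-window. So whenever the window is identifying, the longest suffix of the history stored in that space is identifying as well.

**Theorem 5.** *Price of Safety*

(a) Let a POMDP be reduced, connected and deterministic, with $|U|\ge2$, and let $k\ge12n$. There is a deterministic policy, depending only on the $k$-window, with the following properties from every initial state. The window is identifying at all times $t\ge7n^2$, and the long-run average reward is at least $g^*-10n/k$.

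(b) For every $n\ge2$ there is such a POMDP in which, for all $k$, every $k$-safe trajectory has long-run average reward at most $g^*-(n-1)/(2k)$.

*Proof.* (a) By Theorem 2, some list $h$ with $|h|\le2n-1$ identifies a state $s$. Let $p$ be a state from which $h$ is possible. The policy has two modes.

*Exploration* is used while the window does not contain $h$. We try the initial states $s_1,\dots,s_n$ one after another, a standard device in experiments on automata. Fix actions $a\ne b$ and build an action sequence $W$ of $n$ blocks. Block $j$ consists of:

1. the marker $b\,a^{3n+j}\,b$;
2. a shortest path to $p$ from the state to which all preceding actions of $W$ take $s_j$;
3. the actions of $h$.

Each block has length at most $7n$. From the initial state $s_j$, the list $h$ occurs by the end of block $j$, hence by time $7n^2$.

Parts 2 and 3 together are shorter than $3n$, so the markers contain the only runs of more than $3n$ actions $a$. Any $12n$ consecutive actions of $W$ contain a complete marker, which determines the position in $W$. Before time $k$, the position is the length of the window. So the next action of $W$ is a function of the window.

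*Exploitation* is used when the window contains $h$. Let $\Gamma$ be a simple cycle of mean reward $g^*$. A *lap* starts in $s$, follows a shortest path to $\Gamma$, makes $k-6n$ steps along $\Gamma$, follows a shortest path to $p$, and executes the actions of $h$. If the latest occurrence of $h$ ended $i$ steps ago, the policy executes action $i+1$ of the lap.

Every occurrence of $h$ ends in $s$. A lap has at most $k-2n$ steps and produces $h$ again by its end. Hence the window contains $h$ forever, and so it stays identifying.

Consider the segment between the ends of two successive occurrences of $h$. It cannot end on the first path of the lap, which does not return to $s$. If it ends during the steps along $\Gamma$, then $s$ lies on $\Gamma$ and the segment consists of complete turns, with mean reward $g^*$. Otherwise it has at least $k-6n\ge k/2$ steps, of which at most $5n$ lie outside complete turns of $\Gamma$. Its mean reward is then at least $g^*-10n/k$.

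(b) Let $S=\mathbb Z_n$. The action *stay* keeps the state and has reward $1$. The action *move* adds one and has reward $0$. The observation is $1$ exactly when *move* is executed in state $0$. This system is reduced and connected, and $g^*=1$.

A possible history list with $m$ moves and no observation $1$ leaves $n-m$ candidates. Every identifying window therefore contains an observation $1$ or at least $n-1$ moves. Take $J$ consecutive disjoint identifying windows, $J_1$ of which contain a $1$. Successive observations $1$ are $n$ moves apart, so the number of moves is at least
$$\max\{n(J_1-1),\ (n-1)(J-J_1)\}\ge(n-1)(J-1)/2.$$
Divide by $Jk$ and let $J\to\infty$. ∎

The policy in (a) is constructed from the model. The theorem describes what a history length of $k$ permits, and makes no claim about the number of samples needed to learn such a policy.

## 6 Discussion

Two questions about Theorem 2 remain.

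1. Are both hypotheses needed?
2. What is the exact constant?

Neither hypothesis can be dropped. Černý's automata [9], given a constant observation, are connected but not reduced, and have $\lambda(S)=(n-1)^2$. For a deterministic system with $m\ge2$ equivalence classes, Theorem 2 still applies to the quotient. It gives a list of length less than $9m/5$ that identifies one class.

For connectivity, consider states $1,\dots,m$, actions that exchange two neighboring states, and an observation that is $1$ exactly in state $1$. Add an isolated state with constant observation $0$. This system is reduced, and every state can be identified. To identify the isolated state, each of the other $m$ runs must visit state $1$. Every action moves only one run downwards, so $l_{su}\ge m(m-1)/2$.

We have not determined the exact constant. Asymptotically, the worst-case ratio $l_{su}/n$ lies between $5/2$ and $14/5$, and that of $\lambda(S)/n$ lies between $3/2$ and $9/5$.

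## 7 Related Work

Identifying history lists, the quantity $l_{su}$ and $k$-complete history spaces are due to Timmer and Riedmiller [1], as is the division into exploration and exploitation used in Theorem 5. They suggest extending their method to systems with little stochasticity. Theorems 1 and 4 give the history length required for one such class.

Moore [2] introduced experiments that determine the final state of a machine, and Hibbard [3] proved that $n(n-1)/2$ is the exact worst-case length for reduced Mealy machines. These results concern the longest outcome of an experiment. Theorem 2 concerns the shortest outcome.

An identifying list is a reset word of the partial automaton over $U\times O$. Berlinkov, Ferens, Ryzhikov and Szykuła [4, Corollary 3.2] prove a bound which, for reduced systems, reads $\lambda(S)\le n(n-1)/2$. This is the closest earlier result we know. Theorem 1 improves its order whenever $\nu=o(n)$, and Theorem 4 shows that no such improvement is possible when $\nu$ is proportional to $n$.

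For uncontrolled unifilar sources, synchronizing words were studied by Travers and Crutchfield [10]. Wieczyński [11] calls the analogue of $l_{su}$ the target synchronization radius. He uses it as a parameter to bound the block length whose distribution determines a source. The classical horizon $n+n'-1$ for that problem [8] uses the numerical probabilities of words. Corollary 1 obtains a linear horizon for deterministic POMDPs from knowing only which words are possible.

Several of our tools are borrowed. Splitting trees come from Lee and Yannakakis [6] and were developed further by Smetsers, Moerman and Jansen [7]. Continuing with the smaller part of a split is familiar from Hopcroft's minimization algorithm [12]. Chains of subspaces are standard for probabilistic automata [8]. The step that makes the bound linear is Lemma 3(c), which charges every step of a phase to a different node with two large children.

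## 8 Conclusion

In a reduced, connected, deterministic POMDP, finding out the state may take quadratically many steps, but every state has an identifying history list of length less than $2.8n$. The factor $2.8$ cannot be replaced by anything below $2.5$. Each noisy state adds about $n$ to the worst case. For deterministic systems, a window of linear length suffices both to establish an identifying list and to maintain one, and the worst-case loss in average reward with a window of length $k\ge12n$ is $\Theta(n/k)$.
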